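\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact Contract Design In A Secondary Spectrum Market: Beyond The Monotonicity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A license holder with ample excess spectrum posts bandwidth--price contracts to a buyer of one of $K$ private types. Sheng and Liu computed an optimal contract set under a monotonicity condition: buyers with better channels never want less bandwidth. We compute an exactly optimal set in their model without this condition, when the number of contracts is unrestricted. If removing $k$ types restores monotonicity, at most $\binom{K+k}{k}^4$ linear programs suffice. The running time is thus polynomial for every fixed $k$ and singly exponential in $K$ in general. We also show that the problem is NP-hard and that, under the Exponential Time Hypothesis, both exponents are optimal up to constant factors. When the number of contracts is limited, the problem is polynomial for monotone types and NP-hard already for $k=1$.
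\end{abstract}

\section{Introduction}

Spectrum sold on a secondary market is shared with primary users, so its quality is uncertain and differs among buyers. Sheng and Liu \cite{SL} modeled its sale as a contract design problem. Each buyer has a private channel quality $b$ and a private amount $d$ of bandwidth beyond which further purchases are useless. Their main result is a linear-time algorithm for the optimal contract set under the \emph{monotonicity condition} (MC) that $d$ is nondecreasing in $b$. They also solved the cases of two types and of a common channel quality.

The MC is fragile. Among buyers with identical traffic needs, $d$ first rises with $b$ and then falls, because a very good channel carries the traffic on less bandwidth. Moreover, a single exceptional type can change the form of the solution. The worst channel may receive the largest contract, and the optimal set may have to include an amount that is nobody's demand (Section~\ref{sec:example}). In this paper we ask how far exact optimality extends beyond the MC. We measure the violation by the number $k$ of types that must be removed to restore monotonicity, following the ``distance from triviality'' approach of \cite{GHN}.

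The closest work besides \cite{SL} concerns multi-unit pricing, where valuations have the same form. Malakhov and Vohra \cite{MV} treat buyers who cannot overstate their demand, under a monotonicity assumption on virtual values. Devanur, Haghpanah and Psomas \cite{DHP} allow all misreports. They show that deterministic prices are optimal and efficiently computable if, conditional on each demand, the revenue from a posted unit price is concave in that price. This hypothesis excludes finite type distributions, whose revenue curves have jumps. Chawla, Rezvan, Teng and Tzamos \cite{CRTT} give a polynomial-time approximation scheme for pricing finitely many ordered items, and prove that problem strongly NP-hard. Their algorithm is not exact, and their hardness result concerns a much larger class of valuations.

Our contributions, all in the model of \cite{SL}, are the following.
\begin{enumerate}
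\item For arbitrary types and an unrestricted number of contracts, we find an exactly optimal set by solving at most $\binom{K+k}{k}^4\le\min\{(K+1)^{4k},2^{8K}\}$ linear programs (Theorem~\ref{thm:main}). Bandwidths and prices are not discretized, and the $k$ exceptional types may carry any probability. The MC and the common channel case both have $k=0$.
\item We prove this problem NP-hard. Under the Exponential Time Hypothesis, the exponents $O(k)$ and $O(K)$ cannot be replaced by $o(k)$ and $o(K)$ (Theorem~\ref{thm:hard}).
\item If at most $M$ contracts may be posted, with $M$ part of the input, the problem is polynomial for $k=0$ (Theorem~\ref{thm:mono}) and NP-hard for $k=1$ (Theorem~\ref{thm:one}).
\end{enumerate}

Section~\ref{sec:model} gives the model. Section~\ref{sec:mono} treats monotone types and Section~\ref{sec:general} arbitrary types. The lower bounds are in Section~\ref{sec:hard}, followed by a discussion in Section~\ref{sec:discussion} and an example in Section~\ref{sec:example}.

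\section{Model and Assumptions}\label{sec:model}

We write a contract as $(x,t)$, where $x$ is the bandwidth and $t$ the total payment; the unit price of \cite{SL} is $p=t/x$. The seller earns $t-cx$ from it, where $c\ge0$ is a known cost. The seller has enough bandwidth for any contract and posts at most $M$ contracts, each with positive profit. A buyer takes one of them or the null contract $(0,0)$.

A buyer of type $(q,\epsilon,b)$ has traffic $q$ and tolerates an expected loss $\epsilon$. Its channel state is $B\in\{0,1\}$, with $P(B=1)=b$. After taking $(x,t)$ it buys, at unit price, the least amount $y\ge0$ of guaranteed service for which $E[(q-y-xB)^+]\le\epsilon$. The next lemma restates the single-buyer analysis of \cite{SL}, where $d$ is denoted $x^*$.

\begin{lemma}\label{lem:value}
Relative to the null contract, $(x,t)$ saves the buyer $b\min\{x,d\}-t$, where
\[
d=\min\Big\{\frac{\epsilon}{1-b},\frac{q-\epsilon}{b}\Big\}
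\]
and the first term is read as $+\infty$ if $b=1$.
\end{lemma}
\begin{proof}
The expected loss equals $\max\{0,(1-b)(q-y),q-y-bx\}$. Hence $y=\max\{0,q-\frac{\epsilon}{1-b},q-\epsilon-bx\}$, which is $q-\epsilon-b\min\{x,d\}$.
\end{proof}

We call this saving the buyer's \emph{utility}, call $d$ its \emph{demand}, and identify a type with the pair $(b,d)$. Every pair with $0<b<1$ and $d>0$ occurs: take $q=d$ and $\epsilon=(1-b)d$.

There are $K$ types $(b_i,d_i)$, with probabilities $r_i>0$. As in \cite{SL}, every type can be served profitably ($b_i>c$ and $d_i>0$), and buyers maximize utility with ties resolved in the seller's favor. The seller maximizes expected profit. More than $K$ contracts are never needed, so $M=K$ is the unrestricted case. All data are rational, and $|I|$ denotes their binary length.

\begin{definition}
Types $i$ and $l$ are in \emph{conflict} if $(b_i-b_l)(d_i-d_l)<0$. Let $k$ be the least number of types whose removal leaves no conflict. We fix such a set of $k$ types and call them \emph{outliers}. The other types are \emph{regular}.
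\end{definition}

The regular types form a longest chain of the pairs $(b_i,d_i)$ in the coordinatewise order, so they can be found in $O(K^2)$ time. Both the MC and a common $b$ imply $k=0$.

\section{Buyer types without conflicts}\label{sec:mono}

Suppose $k=0$, and index the types so that $b_i$ and $d_i$ are both nondecreasing. Put
\[
\rho_i=(b_i-c)\sum_{j\ge i}r_j .
\]
We adapt the usual single-crossing argument \cite{MR,SL} to a limited number of contracts. The type-by-type bound will be needed again in Section~\ref{sec:hard}.

\begin{lemma}\label{lem:chain}
Suppose these types choose $m$ distinct non-null contracts from some posted set. Then there are indices $i_1<\dots<i_m$ and numbers $0=y_0\le\dots\le y_m$, with $y_a\le d_{i_a}$, such that the profit from each type $i$ is at most
\[
\sum_{a:\,i_a\le i}(b_{i_a}-c)(y_a-y_{a-1}).
\]
In particular, the expected profit is at most
\begin{equation}\label{eq:chain}
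\sum_{a=1}^m\rho_{i_a}(y_a-y_{a-1}).
\end{equation}
\end{lemma}
\begin{proof}
Number the chosen contracts $(x^a,t^a)$ in the order of their lowest-indexed buyers $i_a$. Let $\hat x^a=\min\{x^a,d_{i_a}\}$ and $y_a=\max\{y_{a-1},\hat x^a\}$. Let $T_0=0$ and $T_a=T_{a-1}+b_{i_a}(y_a-y_{a-1})$.

We claim that some contract offers at least $y_a$ for at most $T_a$. The null contract does so for $a=0$. If the claim holds for $a-1$, then since $y_{a-1}\le d_{i_a}$, the choice of type $i_a$ implies
\[
t^a\le T_{a-1}+b_{i_a}(\hat x^a-y_{a-1}).
\]
This gives the claim for $a$ if $\hat x^a>y_{a-1}$; otherwise $(y_a,T_a)=(y_{a-1},T_{a-1})$. The same inequality gives $t^a-cx^a\le t^a-c\hat x^a\le T_a-cy_a$. Finally, $T_a-cy_a$ is nondecreasing in $a$, and type $i$ holds either the null contract or a contract $a$ with $i_a\le i$.
\end{proof}

\begin{theorem}\label{thm:mono}
If $k=0$, the optimal profit with at most $M$ contracts is
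\begin{equation}\label{eq:mono}
\max_{m\le M}\ \max_{i_1<\dots<i_m}\ \sum_{a=1}^m\rho_{i_a}(d_{i_a}-d_{i_{a-1}}),
\end{equation}
where $d_{i_0}=0$. An optimal set can be found in $O(MK^2)$ arithmetic operations.
\end{theorem}
\begin{proof}
Because $y_a\le d_{i_a}$, the sum \eqref{eq:chain} is at most
\[
\int_0^{d_{i_m}}\max\{\rho_{i_a}:d_{i_a}\ge x\}\,dx .
\]
Keep only those $i_a$ whose $\rho$ exceeds that of every later index in the list. The integral equals the sum in \eqref{eq:mono} over the kept indices. This proves the upper bound.

Conversely, offer $d_{i_a}$ for the payment $\sum_{j\le a}b_{i_j}(d_{i_j}-d_{i_{j-1}})$. For a type $i$, let $a$ be the number of chosen indices that are at most $i$. Each of the first $a$ increments of bandwidth is worth at least its price to $i$, and each later increment is worth at most its price. So contract $a$ (null if $a=0$) maximizes its utility, and the sum in \eqref{eq:mono} is attained. Maximizing that sum is a longest path problem with at most $M$ edges in an acyclic graph on $K+1$ vertices.
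\end{proof}

\section{Arbitrary buyer types}\label{sec:general}

We now allow any conflicts and take $M=K$. An \emph{assignment} gives each type $i$ a contract $(x_i,t_i)$ with $0\le x_i\le d_i$ and $t_i\ge0$. Write $(x_0,t_0)=(0,0)$ and $u_i=b_ix_i-t_i$. The assignment is \emph{feasible} if
\begin{equation}\label{eq:ic}
u_i\ge b_i\min\{x_j,d_i\}-t_j\qquad(i\ge1,\ j\ge0),
\end{equation}
and its profit is $\sum_ir_i(t_i-cx_i)$.

It suffices to optimize over feasible assignments. Given a posted set, assign each type its choice with the bandwidth \emph{trimmed} to at most its demand. Trimming preserves the holder's utility, makes the contract no more attractive to anyone else, and does not lower profit. Conversely, given a feasible assignment, post those of its contracts that have positive profit. No type then yields less than before. An optimal assignment exists by compactness.

The difficulty is that \eqref{eq:ic} is not convex. It says that at least one of the two linear inequalities
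\begin{align*}
(L_{ij})\qquad u_i&\ge b_ix_j-t_j,\\
(F_{ij})\qquad u_i&\ge b_id_i-t_j
\end{align*}
holds. Selecting one of them for each pair $i\ne j$ gives a linear program, all of whose feasible points are feasible assignments. We need a short list of selections, one of which is satisfied by an optimal assignment.

\subsection{Structure of an optimal assignment}

We start with three elementary facts, of a kind familiar from nonlinear pricing with finitely many types \cite{GS}.

\begin{lemma}\label{lem:basic}
In an optimal assignment:
\begin{enumerate}
\item[(a)] $x_i\le x_j$ implies $t_i\le t_j$;
\item[(b)] each type strictly prefers its own contract to every assigned contract with a larger payment;
\item[(c)] if $b_l\le b_j$ and $x_l\le d_j$, then $x_l\le x_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:ic} and $t_j\ge0$.

For (b), suppose type $i$ is indifferent between its contract and $(x_j,t_j)$, where $t_j>t_i$. Reassign it to $(y,t_j)$ with $y=\min\{x_j,d_i\}$. This preserves feasibility. Since $b_i(y-x_i)=t_j-t_i>0$, the profit from $i$ rises by $(b_i-c)(y-x_i)>0$, a contradiction.

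For (c), suppose $x_j<x_l$. The constraint of type $j$ gives $t_l-t_j\ge b_j(x_l-x_j)>0$, and the first inequality is strict by (b). The constraint of type $l$ gives $t_l-t_j\le b_l(x_l-x_j)$. Together these contradict $b_l\le b_j$.
\end{proof}

For each type $i$ define
\begin{align*}
E_i&=\{l:\ b_l<b_i,\ x_l>d_i\},\\
H_i&=\{l\in E_i:\ t_l>t_i\}.
\end{align*}
Thus $E_i$ consists of the types that have a worse channel than $i$ but receive more than $i$ can use. Each of them is in conflict with $i$, since $d_l\ge x_l$. The next lemma traces every failure of $(L_{ij})$ to such a conflict, even when $i$ and $j$ are both regular.

\begin{lemma}\label{lem:witness}
If $(L_{ij})$ fails in an optimal assignment, then $t_l\le t_j$ for some $l\in E_i$.
\end{lemma}
\begin{proof}
Call an assigned contract $(x,t)$ \emph{bad} if $b_ix-t>u_i$. Contract $j$ is bad. By \eqref{eq:ic}, every bad contract has $x>d_i$. Let $\tau\le t_j$ be the least payment of a bad contract, and let $X$ be the largest bandwidth assigned with payment $\tau$. Then $(X,\tau)$ is bad as well.

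Some holder $l$ of $(X,\tau)$ is indifferent between it and a different contract $(x',t')$ of the assignment, possibly the null one. Otherwise we could slightly raise the payment of all its holders, keeping feasibility and increasing profit.

By Lemma~\ref{lem:basic}(b), $t'\le\tau$. If $t'=\tau$, then $x'<X\le d_l$, and $l$ would not be indifferent. So $t'<\tau$, and $x'<X$ by Lemma~\ref{lem:basic}(a). Indifference now reads
\[
\tau-t'=b_l(X-x').
\]
By the choice of $\tau$, the contract $(x',t')$ is not bad. Hence $b_ix'-t'\le u_i<b_iX-\tau$, that is, $\tau-t'<b_i(X-x')$. It follows that $b_l<b_i$. As $x_l=X>d_i$, we have $l\in E_i$.
\end{proof}

Given any sets $E=(E_i)$ and $H=(H_i)$, let $\mathrm{LP}(E,H)$ be the program that maximizes profit over assignments subject to $(L_{i0})$ for all $i$ and, for distinct types $i,j$,
\[
\begin{cases}
(F_{ij})&\text{if $b_j<b_i$ and $j\in E_i$},\\
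(F_{ij})&\text{if $b_j\ge b_i$ and $E_i\not\subseteq H_j$},\\
(L_{ij})&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:lp}
An optimal assignment with sets $E,H$ is feasible for $\mathrm{LP}(E,H)$.
\end{lemma}
\begin{proof}
If $j=0$ or $b_j<b_i$, the selected inequality coincides with \eqref{eq:ic} at this assignment. Let $b_j\ge b_i$.

If $E_i\subseteq H_j$, every $l\in E_i$ has $t_l>t_j$. So $(L_{ij})$ holds by Lemma~\ref{lem:witness}.

Otherwise take $l\in E_i\setminus H_j$, and note that $b_l<b_j$. If $x_l>d_j$, then $l\in E_j\setminus H_j$, so $t_l\le t_j$. If $x_l\le d_j$, then $t_l\le t_j$ by parts (c) and (a) of Lemma~\ref{lem:basic}. In both cases, since $x_l>d_i$,
\[
u_i\ge b_id_i-t_l\ge b_id_i-t_j ,
\]
which is $(F_{ij})$.
\end{proof}

\subsection{Encoding the conflicts}

Let $\mathcal N$ be the set of types that are in at least one conflict, and let $n=|\mathcal N|\le K$. It contains all outliers, by the minimality of $k$. In an optimal assignment, sort the outliers' bandwidths, payments and demands separately:
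\[
\xi_1\le\dots\le\xi_k,\quad \tau_1\le\dots\le\tau_k,\quad \delta_1\le\dots\le\delta_k .
\]
The \emph{code} of the assignment consists of four sequences, indexed by $a=1,\dots,k$:
\begin{align*}
\alpha^1_a&=|\{i\in\mathcal N: d_i<\xi_a\}|,\\
\alpha^2_a&=|\{i\in\mathcal N: t_i<\tau_a\}|,\\
\alpha^3_a&=|\{i\in\mathcal N: t_i\le\tau_a\}|,\\
\alpha^4_a&=|\{i\in\mathcal N: i\text{ is regular},\ x_i\le\delta_a\}|.
\end{align*}
Each sequence is nondecreasing with values in $\{0,\dots,n\}$, and there are $\binom{n+k}{k}$ such sequences. The code does not record which outlier holds which contract, but optimality allows us to recover this.

\begin{lemma}\label{lem:code}
The sets $E,H$ of an optimal assignment can be computed from its code and the types in polynomial time.
\end{lemma}
\begin{proof}
The demands are known, so $\alpha^1_a$ determines which types of $\mathcal N$ have $d_i\ge\xi_a$. For $a=k,\dots,1$, let $v_a$ be an outlier with the largest $b$ among those not yet selected whose demand is at least $\xi_a$.

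We claim that $x_{v_a}=\xi_a$. By induction, the outliers not yet selected have bandwidths $\xi_1,\dots,\xi_a$. One of them, say $l$, has $x_l=\xi_a\le d_l$. So $v_a$ exists, $b_{v_a}\ge b_l$, and $d_{v_a}\ge x_l$. Lemma~\ref{lem:basic}(c) gives $x_{v_a}\ge\xi_a$, which proves the claim. By Lemma~\ref{lem:basic}(a), also $t_{v_a}=\tau_a$.

Order the regular types of $\mathcal N$ so that $b$ and $d$ are nondecreasing. By parts (c) and (a) of Lemma~\ref{lem:basic}, $x$ and $t$ are nondecreasing in this order too. Hence the regular types counted by any entry of the code form an initial segment.

For each conflict $\{i,l\}$ with $b_l<b_i$ we must decide whether $x_l>d_i$ and whether $t_l>t_i$. If $l$ is an outlier, $\alpha^1$ answers the first question. If $l$ is regular, then $i$ is an outlier and $\alpha^4$ answers it.

For the second question, note that $\tau_a=\tau_{a'}$ exactly when $\alpha^2_a=\alpha^2_{a'}$. So we can compare the payments of any two outliers. Subtracting the outliers from the counts $\alpha^2_a$ and $\alpha^3_a$ then gives the initial segments of regular types that pay less than $\tau_a$ and at most $\tau_a$. This settles every comparison of payments in $\mathcal N$ that involves an outlier, and every conflict involves one.
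\end{proof}

\subsection{The algorithm}

\noindent\textbf{Step 1.} Find the outliers and the set $\mathcal N$.

\noindent\textbf{Step 2.} List all quadruples of nondecreasing sequences of length $k$ in $\{0,\dots,n\}$. Decode each one as in Lemma~\ref{lem:code}, discarding it if some step is undefined.

\noindent\textbf{Step 3.} Solve $\mathrm{LP}(E,H)$ for each decoded pair, and keep the most profitable solution found.

\noindent\textbf{Step 4.} Post the contracts of this solution that have positive profit.

\begin{theorem}\label{thm:main}
Let $M=K$. For arbitrary buyer types, probabilities and cost in the model of Section~\ref{sec:model}, the algorithm returns an optimal contract set. It solves at most
\[
\binom{n+k}{k}^4\le\min\{(K+1)^{4k},\,2^{8n}\}
\]
linear programs, each with $2K$ variables and $O(K^2)$ constraints, and runs in time $\binom{n+k}{k}^4|I|^{O(1)}$.
\end{theorem}
\begin{proof}
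Every solution found in Step 3 is a feasible assignment, whether or not its quadruple is a true code. The code of an optimal assignment is among those listed. By Lemmas~\ref{lem:code} and~\ref{lem:lp}, its linear program contains that assignment. So the best solution found is optimal, and Step 4 loses no profit. The bounds follow from $k\le n\le K$ and the polynomial solvability of linear programs.
\end{proof}

In particular, the time is polynomial if the number of outliers is bounded, however many conflicts they cause. It is also polynomial if only $O(\log K)$ types are in conflicts.

\section{Limits of exact contract design}\label{sec:hard}

The Exponential Time Hypothesis (ETH) asserts that, for some $\gamma_0>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\gamma_0v})$. Under it, both exponents in Theorem~\ref{thm:main} have the right order.

\begin{theorem}\label{thm:hard}
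Computing an optimal contract set is NP-hard, even for $M=K$ and $c=0$. Under the ETH, no algorithm for this problem runs in time $f(k)|I|^{o(k)}$ for any function $f$, and none runs in time $2^{o(K)}|I|^{O(1)}$.
\end{theorem}

The proof is in the Appendix. There the bandwidth sold to each outlier selects a number from a list, and one further outlier caps all payments so that the selected numbers must have a prescribed sum.

Both of our reductions have $c=0$ and use positive \emph{weights} in place of probabilities, together with values $b\ge1$. This is harmless. Normalizing the weights and dividing every $b$ by $2\max_ib_i$ only rescales payments and profit, and the resulting pairs are valid types by the remark after Lemma~\ref{lem:value}.

The next result shows that the assumption $M=K$ in Theorem~\ref{thm:main} cannot be dropped unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:one}
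If $M$ is part of the input, computing an optimal contract set is NP-hard even for $k=1$ and $c=0$.
\end{theorem}
\begin{proof}
Take a Subset Sum instance with positive integers $a_1,\dots,a_m$ and target $A\ge0$. Let $S=1+\sum_la_l$ and $M=m+1$. For $l\le m$, level $l$ has the two types $(lS,l)$ and $(lS+a_l,l)$. Level $M$ has the single \emph{top} type $(MS,M)$. These types have no conflicts, and their $b$'s are strictly increasing.

Give them base weights such that $\rho_i=M+1-l$ for each type $i$ of level $l$. These weights are positive, because the required tail sums $(M+1-l)/b_i$ are strictly decreasing. Then give the top type one extra unit of weight. Finally add a \emph{bulk} type $(1,P)$ of weight $\Omega=MS$, where
\[
P=A+S\sum_{l=1}^{M}l\ \ge\ 2M .
\]
Let $V=\sum_{l=1}^M(M+1-l)$. We show that weighted profit $V+(\Omega+1)P$ can be reached exactly when some subset sums to $A$.

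Apply Lemma~\ref{lem:chain} to the levels with their base weights. In \eqref{eq:chain}, bandwidth in $(l-1,l]$ is credited to an index of level at least $l$, hence at a rate of at most $M+1-l$. So the base weights yield at most $V$. Equality requires each $(l-1,l]$ to be credited entirely to level $l$. As there are at most $M$ indices, there is then exactly one index $i_l$ in each level, and $y_l=l$. Equality also makes the bound for each type tight, so the top type pays $\sum_lb_{i_l}$.

The remaining profit is $t_{\rm top}+\Omega t_{\rm bulk}$. If the bulk type buys at least $M$ units, then $t_{\rm top}\le t_{\rm bulk}\le P$. Otherwise $t_{\rm bulk}\le M$ and $t_{\rm top}\le\Omega M$, so the remaining profit is at most $\Omega P$. Reaching the threshold therefore forces $\sum_lb_{i_l}=t_{\rm top}=P$. The levels where $b_{i_l}=lS+a_l$ then give a subset with sum $A$.

Conversely, such a subset defines indices $i_l$ with $\sum_lb_{i_l}=P$. Post the contracts built for these indices in the proof of Theorem~\ref{thm:mono}, but replace the last one, $(M,P)$, by $(P,P)$. The replacement changes nothing for the levels, so their base weights yield $V$ and the top type pays $P$. The bulk type also pays $P$, since all other posted contracts have unit price above $1$.
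\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Comparing to the monotone algorithm}
For $k=0$ our algorithm solves one linear program, which is slower than the linear-time method of \cite{SL}. The proof of Theorem~\ref{thm:mono} recovers that speed for sorted types and $M=K$: scan backwards and keep each type whose $\rho_i$ exceeds all later values. This is the test in Step 2 of \cite{SL}, with $b_{LD}$ in place of the $b_{i+1}$ printed there.

\paragraph{Indivisible units}
In the Appendix, multiplying all bandwidths and payments by $2^{g+1}$ makes every demand and every bandwidth in the constructed assignment an integer. The upper bound proved there holds for all real bandwidths. So optimal deterministic pricing of indivisible units, with the valuations of \cite{DHP} and demands written in binary, is also NP-hard for finite type distributions.

\paragraph{Scope}
The reductions use numbers with many digits. They limit exact optimization and do not rule out efficient approximation. Our algorithms use the binary channel model and ample bandwidth. Under a bandwidth budget, the reassignment in Lemma~\ref{lem:basic}(b) may be infeasible, and we make no claim for that case.

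\section{Numerical Example}\label{sec:example}

Let $c=0$, and take three equally likely types
\[
(0.1,\,8),\qquad(0.2,\,2),\qquad(0.6,\,2).
\]
Type 1 is the only outlier. The assignment
\[
(8,\,0.8),\qquad(1,\,0.2),\qquad(2,\,0.8)
\]
is feasible, and its payments sum to $1.8$.

Its optimality can be checked by hand. Any feasible assignment has $t_2\le0.2x_2$ and $t_3\le1.2-0.4x_2$. If $x_1\le2$, the payments sum to at most $1.4$. If $x_1>2$, then $t_3\le t_1\le0.8$, and the sum is at most
\[
0.8+0.2x_2+\min\{0.8,\,1.2-0.4x_2\}\le1.8,
\]
with equality only for $x_2=1$.

So every optimal set sells one unit to type 2, although no type has demand $1$. Assignments in which bandwidth is nondecreasing in channel quality, as it is under the MC, have $x_1\le2$ and earn at most $7/9$ of the optimum.

\section{Conclusion}

With an unrestricted number of contracts, exact contract design remains polynomial when any fixed number of buyer types violate monotonicity. The reason is that the nonconvex incentive constraints at an optimum are governed by the conflicts alone, and these have a short code. The exponent grows linearly with the number of outliers, which is unavoidable under the ETH. With a limited number of contracts, a single outlier already makes the problem NP-hard.

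\begin{thebibliography}{99}
\bibitem{SL} S.-P. Sheng and M. Liu, ``Profit incentive in a secondary spectrum market: A contract design approach,'' arXiv:1207.6445, 2012.
\bibitem{GHN} J. Guo, F. H\"uffner, and R. Niedermeier, ``A structural view on parameterizing problems: Distance from triviality,'' in \emph{Proc. IWPEC}, 2004.
\bibitem{MV} A. Malakhov and R. V. Vohra, ``An optimal auction for capacity constrained bidders: A network perspective,'' \emph{Economic Theory}, vol. 39, 2009.
\bibitem{DHP} N. R. Devanur, N. Haghpanah, and C.-A. Psomas, ``Optimal multi-unit mechanisms with private demands,'' arXiv:1704.05027, 2017.
\bibitem{CRTT} S. Chawla, R. Rezvan, Y. Teng, and C. Tzamos, ``Pricing ordered items,'' arXiv:2106.04704, 2021.
\bibitem{MR} E. Maskin and J. Riley, ``Monopoly with incomplete information,'' \emph{RAND Journal of Economics}, vol. 15, 1984.
\bibitem{GS} R. Guesnerie and J. Seade, ``Nonlinear pricing in a finite economy,'' \emph{Journal of Public Economics}, vol. 17, 1982.
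\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{Journal of Computer and System Sciences}, vol. 63, 2001.
\bibitem{CLRS} T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein, \emph{Introduction to Algorithms}, 2nd ed. MIT Press, 2001.
\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. SODA}, 2010.
\end{thebibliography}

\appendix[Proof of Theorem~\ref{thm:hard}]

We reduce from the following problem. Given $g$ lists $Y_1,\dots,Y_g$ of $s$ integers each (repetitions allowed) and a target $T$, decide whether $\sum_lz_l=T$ for some $z_l\in Y_l$.

Start with entries in $[0,S]$, where $S\ge1$, and a target in $[0,gS]$. Add $N=2gS$ to every entry and $gN$ to the target, and put $Z=N+S$. The entries now lie in $[N,Z]$, and $gN\le T\le gZ$. For all real $z_1,\dots,z_g\le Z$,
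\begin{equation}\label{eq:short}
\sum_l(Z/2-z_l)^+\le\Big|T-\sum_lz_l\Big| .
\end{equation}
Indeed, if $J=\{l:z_l<Z/2\}$ is nonempty, then $T-\sum_lz_l\ge\sum_{l\in J}(N-z_l)-(g-1)S$, and $N-Z/2\ge(g-1)S$.

\subsection{Encoding a list}

Define
\[
h(\mu,z)=\min\{2\mu,z\}+2(\mu-z)^+ .
\]
This equals $\mu+|z-\mu|$ for $z\le2\mu$, and $2\mu$ for $z\ge2\mu$, whenever $\mu\ge0$.

Write $Y_l$ as $a_1\le\dots\le a_s$. Its \emph{offsets} are the $s$ numbers $a_j/2$, each of weight $2$, and the $s-1$ midpoints $\mu_j=(a_j+a_{j+1})/2$, each of weight $1$. Their total weight is $3s-1$. Let $\Gamma_l(z)$ be the weighted sum of $h(\mu,z)$ over these offsets. For $z\le Z$, using $Z\le2N$,
\begin{align*}
2h(a_j/2,z)&=a_j+z-|z-a_j|+4(a_j/2-z)^+,\\
h(\mu_j,z)&=\mu_j+|z-\mu_j| .
\end{align*}
Moreover,
\[
\sum_{j\le s}|z-a_j|-\sum_{j<s}|z-\mu_j|=\dist(z,Y_l)+\frac{a_s-a_1}{2},
\]
since both sides agree at $a_1$ and have the same slopes. With $C_l=2\sum_ja_j-a_s$ we obtain, for $z\le Z$,
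\begin{equation}\label{eq:gamma}
\Gamma_l(z)\le C_l+sz-\dist(z,Y_l)+4s(Z/2-z)^+ ,
\end{equation}
with equality for $z\in Y_l$.

\subsection{The buyer types}

Put $\beta_l=2^l$, $e_1=1$, $e_{l+1}=e_l+Z/\beta_l$, and
\[
D=e_{g+1},\qquad P=2+2gZ-T,\qquad G=4s+1 .
\]
Then $D=1+Z(1-2^{-g})$, so $D<2e_2$ and $P\ge2+gZ\ge2D$. Each level $l=1,\dots,g$ consists of:
\begin{itemize}
\item an \emph{anchor} $(\beta_l,e_l)$ of weight $3s-1$;
\item a \emph{selector} $(\beta_l,e_{l+1})$ of weight $\omega_l$;
\item for each offset $\mu$ of $Y_l$, a \emph{probe} $(\beta_{l+1},e_l+\mu/\beta_l)$ with the weight of $\mu$.
\end{itemize}
The level has total weight $W_l=\omega_l+6s-2$. For $l=g,\dots,1$ we set
\begin{equation}\label{eq:omega}
\omega_l=G-s+\sum_{j>l}W_j>0 .
\end{equation}
This is a version of the standard equal-revenue choice of weights. We add a \emph{top} type $(\beta_{g+1},D)$ of weight $2G$ and a \emph{bulk} type $(1,P)$ of weight $\Omega=2G\beta_{g+1}$. Identical types may be merged.

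Removing the selectors and the bulk type leaves no conflict. Hence $k\le g+1$ and $K\le g(2s+1)+2$. Each number has $O(g+\log s+\log S)$ bits. We show that weighted profit
\begin{align*}
V^*={}&\sum_{l=1}^g\big[W_l(2+2(l-1)Z)+C_l\big]\\
&+G(2+2gZ+P)+\Omega P
\end{align*}
can be reached exactly when the list problem has a solution.

\subsection{Profit $V^*$ gives a solution}

Take any feasible assignment. Let $y'_l$ be the bandwidth of anchor $l$, and let $y_l$ be the larger of the bandwidths of anchor $l$ and selector $l$. Put
\begin{gather*}
\sigma_l=\beta_l(e_l-y'_l)\ge0,\qquad z_l=\beta_l(y_l-e_l)\le Z,\\
U_l=\sum_{j<l}\beta_jy_j,\qquad \Phi_l=2+\sum_{j<l}(2Z-z_j).
\end{gather*}
Comparing increments shows that $\Phi_l=\beta_le_l-U_l$.

We claim that anchor $l$ and selector $l$ have utility at least $U_l$, and that the top type has utility at least $U_{g+1}$. This holds for $l=1$, as $U_1=0$. If it holds for level $l$, then each bandwidth $y\in\{y'_l,y_l\}$ is available for at most $\beta_ly-U_l$. A type $(\beta_{l+1},d)$ therefore has utility at least
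\begin{equation}\label{eq:rent}
U_l+\beta_l(d-|y-d|).
\end{equation}
For $d\ge e_{l+1}$ and $y=y_l$ this equals $U_{l+1}$, which proves the claim.

Consequently anchor $l$ pays at most $\Phi_l-\sigma_l$, and selector $l$ pays at most $\Phi_l+z_l$. Applying \eqref{eq:rent} with both values of $y$, a probe of level $l$ with offset $\mu$ pays at most
\[
\Phi_l+\min\{2\mu+\sigma_l,\ \mu+|z_l-\mu|\}\le\Phi_l+h(\mu,z_l)+\sigma_l .
\]
The anchor weighs as much as all probes of its level together, so the terms $\sigma_l$ cancel. Level $l$ thus yields at most
\begin{equation}\label{eq:level}
W_l\Phi_l+\omega_lz_l+\Gamma_l(z_l).
\end{equation}

The top type pays at most $\tau=\Phi_{g+1}$, where $0<\tau\le\beta_{g+1}D$ and $\tau-P=T-\sum_lz_l$. The top and bulk types together yield at most
\begin{align}
&2G\min\{\tau,P\}+\Omega P\nonumber\\
&\qquad=G(\tau+P)-G|\tau-P|+\Omega P .\label{eq:top}
\end{align}
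To see this, suppose first that the bulk type receives at least $D$. Then the top type pays no more than the bulk type, which pays at most $P$. Otherwise the bulk type pays at most $D$, and the two yield at most $2G\tau+\Omega D\le2\Omega D\le\Omega P$.

Add \eqref{eq:level} over all levels to \eqref{eq:top}, and apply \eqref{eq:gamma}. The linear term in $z_l$ has coefficient $\omega_l+s-\sum_{j>l}W_j-G$, which is zero by \eqref{eq:omega}. By \eqref{eq:short} and $G=4s+1$, the profit is at most
\[
V^*-\sum_l\dist(z_l,Y_l)-\Big|T-\sum_lz_l\Big| .
\]
So a profit of at least $V^*$ forces $z_l\in Y_l$ for all $l$ and $\sum_lz_l=T$.

\subsection{A solution gives profit $V^*$}

Let $z_l\in Y_l$ have sum $T$, and define $\Phi_l$ as above. Define a payment schedule $\Theta$ on $[0,D]$ by $\Theta(x)=2x$ on $[0,e_1]$ and
\[
\Theta(e_l+\mu/\beta_l)=\Phi_l+h(\mu,z_l)\qquad(0\le\mu\le Z).
\]
The function $h(\cdot,z_l)$ rises from $0$ to $2Z-z_l$ with slopes $2,0,2$. It satisfies $h(\mu,z_l)\ge\mu$, with equality at $\mu=0$ and $\mu=z_l$. So $\Theta$ is continuous and nondecreasing, has slope at most $\beta_l$ on $[0,e_l]$, and has $\Theta(D)=P$.

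Assign each anchor, each probe and the top type the contract $(d,\Theta(d))$, where $d$ is its demand. By the slope bound, this is a best point of the schedule for that type. Assign selector $l$ the point with bandwidth $e_l+z_l/\beta_l$. It is a best point by the slope bound and $h(\mu,z_l)\ge\mu$. Assign the bulk type $(P,P)$, which all other types value as they do $(D,P)$.

The first selector has utility zero at its best point, so $\Theta(x)\ge2\min\{x,e_2\}\ge x$ on $[0,D]$. Hence the bulk type gains nothing from the schedule, and the assignment is feasible. It attains \eqref{eq:gamma}, \eqref{eq:level} and \eqref{eq:top} with equality, so its profit is $V^*$.

\subsection{The lower bounds}

A Subset Sum instance $a_1,\dots,a_m$ is the list problem with $g=m$ and $Y_l=\{0,a_l\}$. The reduction is then polynomial and has $K\le5m+2$. This proves NP-hardness.

We use the following standard consequence of the ETH: for some $\gamma>0$, Subset Sum with $m$ integers of $O(m)$ bits cannot be decided in time $O(2^{\gamma m})$. It follows from the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT \cite{CLRS}. Since $K\le5m+2$, this excludes time $2^{o(K)}|I|^{O(1)}$.

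For the bound in $k$ we use the familiar grouping argument (compare \cite{PW}). Fix $g$, pad the instance with zeros, and split it into $g$ groups of size $\lceil m/g\rceil$. Let $Y_l$ list all subset sums of group $l$. The resulting contract problem has $k\le g+1$, and its size and construction time are $2^{m/g}m^{O(1)}$. Suppose an algorithm ran in time $f(k)|I|^{o(k)}$. For a large enough constant $g$ we have $1/g\le\gamma/2$, and the exponent of $|I|$ is at most $\gamma g/2$ for every $k\le g+1$. Subset Sum would then be decided in time $2^{\gamma m/2}m^{O(1)}$, a contradiction. \hfill$\square$

\end{document}
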